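# A polylogarithmic additive gap for packing 0−1 knapsacks with disjoint cardinality constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study the packing of $n$ items with nonnegative weights into $m\le n$ knapsacks that obey a common family of disjoint cardinality constraints. We consider the relaxation in which each knapsack is replaced by the convex hull of its feasible solutions. We prove that every solution of this relaxation can be rounded without loss of profit by using $O(\log^{14} n)$ additional knapsacks, whatever the number of cardinality constraints. It follows that multidimensional superadditive functions determine the optimum of bin packing with a partition matroid up to an additive term $O(\log^{14} n)$, and that a packing within this term can be found in expected polynomial time. We then show that disjointness is essential. If every item belongs to two cardinality constraints, the gap can be $n^{1/3-o(1)}$, and an additive error $n^{1/3-\epsilon}$ is NP-hard to guarantee for every fixed $\epsilon>0$.

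## 1 Introduction

In 1982, Karmarkar and Karp [15] showed that the convex hull of a single knapsack set nearly determines how many knapsacks are needed to hold a collection of items. They proved that the linear program of Gilmore and Gomory [12] underestimates the bin packing optimum OPT by $O(\log^2 \mathrm{OPT})$. Hoberg and Rothvoss [14] later reduced this error to $O(\log \mathrm{OPT})$. By duality, one superadditive function of one variable therefore always certifies a nearly exact lower bound.

In this paper, we ask whether this property survives when each knapsack is also subject to disjoint cardinality constraints. Let $N=\{1,\dots,n\}$ be partitioned into $N_1,\dots,N_r$. For rational weights $a_j\ge 0$, we consider

$$S_r^+(b)=\Big\{x\in\{0,1\}^n:\ \sum_{j\in N}a_jx_j\le b,\ \ \sum_{j\in N_i}x_j\le K_i,\ i=1,\dots,r\Big\}\tag{1}$$

and its convex hull $PS_r^+(b)$. We scale the data so that all weights and capacities are at most 1, and we assume that $1\le K_i\le |N_i|$. Unconstrained items can be collected into one set whose constraint is redundant. We write OPT for the least number of solutions of $S_r^+(1)$ that cover $N$.

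Zeng and Richard [18] studied this polytope and built $(r+1)$-dimensional superadditive lifting functions for it. They expected its inequalities to be strong cuts for larger models that contain (1). The most basic such models consist of several copies of (1) that compete for the same items, as in the multiple knapsack problem [10]. They arise, for instance, when tasks are placed on servers and no server may receive too many replicas of one task.

The rounding methods of [14, 15] rest on the fact that an item can take the place of any heavier item. This fact is false in (1), because the incoming item may expel a member of its own set $N_i$. The same displacement shapes the lifting functions of [18], where the weight of a lifted item is offset by that of the cover element it expels.

Accordingly, much weaker guarantees are known with cardinality constraints. Epstein and Levin [9] gave an asymptotic fully polynomial approximation scheme for $r=1$. Doron-Arad et al. [6] gave an asymptotic approximation scheme for arbitrary $r$ when all $K_i=1$. For the general problem, known as bin packing with a partition matroid, the best published guarantee that we know of is

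$$\mathrm{OPT}+O\big(\mathrm{OPT}/(\log\log \mathrm{OPT})^{1/17}\big),$$

due to the same authors [7]. In the other direction, the additive gap was recently shown to be unbounded even without cardinality constraints [5, 17].

We prove that the additive gap is $O(\log^{14} n)$, uniformly in $r$ and in the $K_i$. This improves on [7] once $\mathrm{OPT}\ge\log^{15}n$. The bound depends on $n$ rather than on OPT, and we have not optimized its exponent. The main idea is to exchange the entire contents of a set of positions in a knapsack instead of exchanging single items. Pooling containers by weight is an idea of Hoberg and Rothvoss [14], and separating a few elements by random labels is familiar from color-coding [1]. The new ingredient is a way to define containers, afresh at every weight scale, so that they can be exchanged without creating conflicts.

In Section 2, we introduce patterns and recall two standard tools. In Section 3, we state the rounding theorem and reduce it to a refinement step, which we carry out in Section 4. In Section 5, we derive consequences for bin packing and for multiple knapsack problems. In Section 6, we show that the gap becomes polynomial when cardinality constraints overlap.

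## 2 Patterns and Superadditive Functions

In Section 2.1, we express the cardinality constraints through positions. In Section 2.2, we relate the resulting linear program to superadditive functions. In Section 2.3, we give the rounding tool used later.

### 2.1 Positions and Patterns

We give each knapsack $K_i$ *positions* that *accept* the items of $N_i$, for $i=1,\dots,r$. All knapsacks have the same set of at most $n$ positions.

**Definition 1.** *A pattern $\pi$ places at most one accepted item in each position. The same item may occur in several positions. We write $n_j(\pi)$ for the number of occurrences of $j$, and $a(\pi)=\sum_j a_jn_j(\pi)$ for the weight of $\pi$.*

A *packing* gives each knapsack a pattern that respects its capacity, in such a way that no item occurs twice overall.

**Example 1.** Let $r=3$ and $K_1=K_2=K_3=1$. A full knapsack holds items of weights $0.6$, $0.2$ and $0.2$ in positions 1, 2 and 3. An item of $N_2$ with weight $0.59$ cannot simply take the place of the first item. However, every pattern of weight at most $0.8$ on positions $\{1,2\}$ can take the place of the first two items. □

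**Definition 2.** *A fractional assignment to knapsacks of capacities $b_1,\dots,b_m$ consists of a probability distribution on the patterns of weight at most $b_k$ for each $k$. We require that the expected total number $y_j$ of occurrences of each item $j$ is at most 1.*

In particular, any points $y^k\in PS_r^+(b_k)$ with $\sum_k y^k\le\mathbf 1$ yield a fractional assignment with $y=\sum_k y^k$.

### 2.2 The Superadditive Bound

With $\pi$ ranging over the patterns of weight at most 1, let

$$z^*=\min\Big\{\sum_\pi x_\pi:\ \sum_\pi n_j(\pi)x_\pi\ge 1\ \ \forall j\in N,\ \ x\ge0\Big\}.\tag{2}$$

Let $z_f$ be the value obtained when repeated items are forbidden. Then $z^*\le z_f\le \mathrm{OPT}\le n$.

Let $\mathbb D=[0,1]\times\prod_i\{0,\dots,K_i\}$, and let $A_j=(a_j,\vec e_i)$ be the column of item $j\in N_i$. We denote by $\mathcal G$ the set of non-decreasing superadditive functions $g:\mathbb D\to\mathbb R_+$ with $g(1,K_1,\dots,K_r)\le1$. The following duality is standard.

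**Proposition 1.** $z^*=\max\{\sum_{j\in N} g(A_j): g\in\mathcal G\}$.

*Proof.* For $g\in\mathcal G$, the numbers $g(A_j)$ are feasible in the dual of (2). Conversely, let $p\ge0$ be an optimal dual solution, and define

$$g(u)=\max\Big\{\sum_jp_jv_j:\ \sum_jA_jv_j\le u,\ v\in\mathbb Z^n_+\Big\}.$$

This function is non-decreasing and superadditive, and $g(A_j)\ge p_j$. Every $v$ that is feasible for $u=(1,K_1,\dots,K_r)$ counts the occurrences in some pattern of weight at most 1. Therefore $g\in\mathcal G$. □

### 2.3 Rounding along Ordered Lists

The next result is a variant of the discrepancy arguments of Beck and Fiala [2] and Bohus [4]; see Eisenbrand et al. [8] for the role of such bounds in bin packing.

**Proposition 2.** *Let a finite set $\Omega$ of options be partitioned into classes. Let $x\in\mathbb Q_+^\Omega$ sum to 1 on each class, and let $\gamma\in\mathbb Q^\Omega$. Consider ordered lists of options in which each option occurs at most $t\ge1$ times altogether. In polynomial time, one can find $\bar x\in\{0,1\}^\Omega$ that selects one option from each class, satisfies $\gamma\bar x\ge\gamma x$, and satisfies*

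$$\Big|\sum_{\omega\in F}(\bar x_\omega-x_\omega)\Big|\le 4t\,(1+\log_{4/3}|\Omega|)$$

*for every prefix $F$ of every list.*

*Proof.* Suppose that the current vector has $q>0$ fractional coordinates, and freeze the others. A class that contains a fractional coordinate contains at least two, so there are at most $q/2$ such classes. In each list, cut the fractional entries into consecutive runs of exactly $4t$ entries, leaving a shorter remainder at the end. There are at most $q/4$ runs.

Consider the polytope of vectors in $[0,1]^q$ that preserve the sums over these classes and runs. Move to a vertex that maximizes $\gamma$. This vertex has at most $3q/4$ fractional coordinates. The sum over a prefix changes by less than $4t$, since fewer than $4t$ of its fractional entries lie outside the runs it contains. After at most $1+\log_{4/3}|\Omega|$ repetitions, the vector is integral. □

## 3 Rounding Fractional Assignments

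In this section, we state the main result and describe the intermediate solutions used in its proof.

**Theorem 3.** *Consider a fractional assignment to $m\le n$ knapsacks of capacities at most 1, and profits $c\in\mathbb Q^n_+$. There is a packing into these knapsacks and $O(\log^{14}n)$ additional knapsacks of capacity 1 that*

*(i) contains every item $j$ with $y_j=1$, and*

*(ii) has profit at least $\sum_jc_jy_j$.*

*The implied constant is absolute. If the assignment is given explicitly with rational probabilities, the packing can be found in expected polynomial time.*

Rationality matters only for the running time, since the proof of Proposition 2 also applies to real vectors. We may assume that $n$ exceeds an absolute constant, because otherwise each item can receive its own additional knapsack.

Let $D=\lceil\log_2 n\rceil$. We add positions that accept no item until there are $2^D$ positions. For $d=0,\dots,D$, we define

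$$M=32D^3,\qquad V_d=2\Big(\frac{1+1/D}{2}\Big)^d,\qquad \sigma_d=\frac{4V_d}{M}.\tag{3}$$

Note that $V_d<6\cdot2^{-d}$.

**Definition 3.** *A plan of level $d$ consists of the following data.*

- *A partition of the positions into $2^d$ blocks of equal size.*
- *The $m$ given knapsacks and some additional knapsacks of capacity 1. A pair formed by a knapsack and a block is called a cell.*
- *A classification of the items as fixed, rejected or free. Each fixed item occupies an accepting position of one knapsack, and no two occupy the same position of the same knapsack.*
- *For each cell, a capacity and a probability distribution on patterns. These patterns use only free items and unoccupied positions of the cell, and their weights do not exceed its capacity.*

*The data must satisfy the following conditions.*

*(P1) In each knapsack, the fixed weights and the cell capacities sum to at most the capacity of the knapsack.*

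*(P2) Each free item $j$ has $y_j$ expected occurrences, no item with $y_j=1$ is rejected, and*
$$\sum_{j\text{ fixed}}c_j+\sum_{j\text{ free}}c_jy_j\ \ge\ \sum_{j\in N}c_jy_j .$$

*(P3) Each cell has capacity at most $V_d$ and at most $M$ occupied positions.*

*(P4) If $d\ge1$, each free item has weight at most $\sigma_d$.*

The following refinement step is proven in Section 4.

**Proposition 4.** *A plan of level $d<D$ with at most $2n$ knapsacks can be converted, in expected polynomial time, into a plan of level $d+1$ with $O(D^{13})$ more knapsacks.*

*Proof of Theorem 3.* The given assignment is a plan of level 0 in which all items are free. We apply Proposition 4 a total of $D$ times. The number of knapsacks never exceeds $n+O(D^{14})$, which is at most $2n$ for large $n$.

At level $D$, each block is a single position. The distributions of the cells therefore form a fractional matching between free items and unoccupied cells. Item $j$ has degree $y_j$, and it is adjacent only to cells that accept it and have capacity at least $a_j$.

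The graph is bipartite, so this fractional matching is a convex combination of matchings. All of them cover the free items with $y_j=1$, and one has profit at least $\sum_{j\text{ free}}c_jy_j$. We add this matching to the fixed items. The theorem follows from (P1) and (P2). □

## 4 Refining a Plan

In this section, we prove Proposition 4. We halve the blocks in Section 4.1 and cut every pattern into pieces in Section 4.2. In Section 4.3, we round the weights of the pieces into reservations of space. In Section 4.4, we fill these reservations.

A *scenario* is a cell together with a pattern of positive probability in that cell. We call this probability its *mass*. The masses are subject to one equation for each cell and one for each free item. There are at most $2n\cdot2^d\le4^D$ cells. After passing to a basic solution, we may therefore assume that there are at most $2\cdot4^D$ scenarios.

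Let $U=\min\{1,V_{d+1}\}$. A free item is *heavy* if its weight exceeds $\sigma_{d+1}$, and *light* otherwise. All heavy items will be fixed or rejected.

### 4.1 Splitting the Blocks

**Proposition 5.** *Every block can be split into two halves of equal size so that*

*(i) the pattern of each scenario has weight at most $U$ in each half;*

*(ii) each cell has at most $3M/4$ occupied positions in each half.*

*Proof.* Pair the positions of each block arbitrarily. Independently for each pair, send one member at random to the first half and the other to the second half. We use Hoeffding's inequality: a sum of terms $\pm w_i$ with independent uniform signs exceeds $\theta$ in absolute value with probability at most $2\exp(-\theta^2/(2\sum_i w_i^2))$.

If $d=0$, then $U=1$ and (i) is automatic. Otherwise, consider a scenario with pattern $\pi$. A pair whose positions carry weights $u$ and $u'$ contributes $\pm(u-u')/2$ to the deviation of one half from $a(\pi)/2$. By (P3) and (P4), the squares of these terms sum to at most $\sigma_dV_d/4=V_d^2/M$. Hence the deviation exceeds $V_d/(2D)$ with probability at most $2\exp(-4D)$. Outside this event, both halves have weight at most $V_{d+1}$. They always have weight at most 1.

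For (ii), apply the same inequality to the indicators of the occupied positions. The squares sum to at most $M/4$, so the deviation exceeds $M/4$ with probability at most $2\exp(-M/8)\le2\exp(-4D)$.

The total probability of failure is at most $6\cdot4^D\exp(-4D)<1/2$. □

The halves are the blocks of the new plan. By (i), a scenario has at most $U/\sigma_{d+1}\le M/4$ heavy occurrences in each half. We call a position of a scenario *marked* if it is occupied in the cell or carries a heavy item in the pattern. Each scenario has at most $2M$ marked positions.

### 4.2 Cutting Patterns into Pieces

We define

$$\kappa=\lceil\log_2(40M^2)\rceil,\qquad h=\kappa+2D+2,\qquad L=2D+2,\tag{4}$$

so that $h\le M$. A *code* assigns a binary string of length $h$ to every position.

**Definition 4.** *A code is good for a scenario if the following conditions hold.*

*(C1) Distinct positions have distinct strings.*

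*(C2) No two marked positions agree in their first $\kappa$ bits.*

*(C3) For each marked position $p$ and each $i$ with $\kappa\le i<h$, the pattern has weight at most $2^{\kappa-i-1}U$ on the positions other than $p$ that agree with $p$ in their first $i$ bits.*

**Proposition 6.** *There are $L$ codes such that each scenario has a good code among them.*

*Proof.* Fix a scenario and choose all bits independently and uniformly. Condition (C1) fails with probability at most $2^{2D-1-h}\le1/8$. Condition (C2) fails with probability at most $2M^2\,2^{-\kappa}$.

The pattern has weight at most $2U$, so the weight considered in (C3) has expectation at most $2^{1-i}U$. By Markov's inequality, (C3) fails for a given pair $(p,i)$ with probability at most $4\cdot2^{-\kappa}$. There are at most $2Mh\le 2M^2$ such pairs.

The code is thus good with probability at least $1-1/8-10M^2\,2^{-\kappa}>1/2$. If we draw $L$ independent codes, some scenario lacks a good code with probability at most $2\cdot4^D\,2^{-L}=1/2$. □

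We fix such codes and assign one good code to each scenario.

A *region* is a triple $R=(Y,\ell,w)$, where $Y$ is a new block, $\ell\in\{1,\dots,L\}$, and $w$ is a binary string of length at most $h$. It represents the positions of $Y$ whose strings under code $\ell$ begin with $w$. The length of $w$ is the *depth* of $R$, and deleting the last bit of $w$ gives the *parent* of $R$. We consider only regions that contain a position, and we regard distinct triples as distinct regions. There are at most $2^DL(h+1)$ regions.

Now consider a scenario with code $\ell$, together with the regions $(Y,\ell,w)$ in the two halves of its block. We single out two kinds.

- A *light region* contains no marked position, and either has depth 0 or has a parent that contains a marked position.
- A *heavy region* has depth $\kappa$ and contains a position carrying a heavy item.

A *light piece* or *heavy piece* is such a region together with the restriction of the pattern to it. Each piece inherits the mass of its scenario. Pieces of different scenarios are regarded as distinct.

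**Proposition 7.** *The pieces of a scenario have the following properties.*

*(i) The light regions partition the unmarked positions of the cell. There are at most $2+2Mh$ of them.*

*(ii) The heavy regions are pairwise disjoint. Each contains exactly one heavy occurrence and no occupied position.*

*(iii) Each light region lies inside a heavy region or is disjoint from all heavy regions.*

*(iv) A heavy piece has weight at most $U$. A light piece of depth $i$ has weight at most*
$$u_i=U\min\{1,2^{\kappa-i}\}.$$

*Proof.* By (C1), a region of depth $h$ is a single position. Each unmarked position therefore lies in exactly one light region, namely the shallowest region containing it that has no marked position. Each marked position accounts for at most one light region at each positive depth. This proves (i).

Statement (ii) follows from (C2). Two intersecting regions of the same code are nested, and a light region cannot contain a heavy one. This proves (iii).

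Every piece lies in one half and so has weight at most $U$. If a light piece has depth $i>\kappa$, its parent has depth $i-1\ge\kappa$ and contains a marked position. Condition (C3) then bounds its weight by $2^{\kappa-i}U$. This proves (iv). □

We call a light piece *inner* if it lies inside a heavy piece, and *outer* otherwise. Thus the pattern of a scenario is the disjoint union of its outer pieces and its heavy pieces. A heavy piece is the disjoint union of its heavy item and its inner pieces.

### 4.3 Reserving Space

We apply Proposition 2 with two kinds of classes.

- For each cell, the options are its scenarios, with their masses as values.
- For each heavy item $j$, the options are the heavy pieces containing $j$, with their masses as values. These masses sum to $y_j$. If $y_j<1$, we add an option of value $1-y_j$ that rejects $j$.

A heavy piece containing $j$ has objective coefficient $c_j$. All other options have coefficient 0.

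For each region $R$, we form three lists, each sorted by non-increasing weight.

1. The light pieces with region $R$. An outer piece is represented by its scenario, and an inner piece by the heavy piece that contains it.
2. The heavy pieces with region $R$, each represented by its scenario.
3. The heavy pieces with region $R$, each represented by itself.

In every list, the value of the representing option equals the mass of the piece. Each option occurs $O(Mh)=O(D^4)$ times, and $\log|\Omega|=O(D)$. Proposition 2 therefore gives a selection and an integer $\Delta=O(D^5)$ such that, in every list and for every $\tau$,

$$\big|\,\#\{\text{selected entries of weight}\ge\tau\}-\operatorname{mass}\{\text{entries of weight}\ge\tau\}\,\big|\le\Delta.\tag{5}$$

A *box* is a region reserved in a particular knapsack, together with a capacity. In each cell, we turn the selected scenario into empty boxes. Each outer piece becomes a *light box*, and each heavy piece becomes a *heavy box*. The capacity of the box is the weight of the piece. These boxes are pairwise disjoint and contain no occupied position.

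To absorb the errors in (5), we also create *spare* boxes. Each region of depth $\kappa$ receives $2\Delta$ spare heavy boxes of capacity $U$. Each region of depth $i$ receives $\Delta$ spare light boxes of capacity $u_i$.

**Proposition 8.** *The spare boxes fit into $O(D^{13})$ new knapsacks. They can be placed so that the boxes of each new cell are pairwise disjoint, have total capacity at most $U$, and include at most one heavy box.*

*Proof.* Fix a new block $Y$ and a code $\ell$. We group the spare boxes into bundles. Each heavy box, and each light box of depth at most $\kappa$, forms a bundle by itself. For $i>\kappa$, a bundle contains one light box for each region of depth $i$ that lies below a given region of depth $\kappa$. Such a bundle consists of at most $2^{i-\kappa}$ disjoint boxes of capacity $2^{\kappa-i}U$.

Every bundle thus has total capacity at most $U$. Summing over codes and depths, each block has at most

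$$Q=L\,2^\kappa\Delta\,(h+3)=O(D^{13})$$

bundles. A new knapsack can hold $\lfloor1/U\rfloor\ge1/(2U)$ bundles from distinct blocks. There are $2^{d+1}$ blocks, and $2^{d+1}U<6$. Hence $Q\lceil2^{d+2}U\rceil\le12Q$ knapsacks suffice. □

### 4.4 Building the New Plan

*Proof of Proposition 4.* We first place the heavy items. Fix a region $R$ of depth $\kappa$. Its second and third lists consist of the same pieces with the same masses. We apply (5) to both lists and count the $2\Delta$ spare boxes. For every $\tau\le U$, the region then has at least as many heavy boxes of capacity at least $\tau$ as it has heavy pieces of weight at least $\tau$ selected by their items.

Matching in order of weight assigns each of these pieces to its own heavy box with region $R$ and sufficient capacity. We fix the heavy item of the piece at its position, in the knapsack of that box. We replace the box by one light box for each inner piece, with the weight of the inner piece as its capacity. This operation stays inside $R$ and within the capacity of the box. We delete unused heavy boxes, and we reject the heavy items that selected rejection.

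We next redistribute the light items. Fix a region $R$ of depth $i$. Its light boxes are now exactly one box for each selected entry of its first list, together with $\Delta$ spare boxes of capacity $u_i$. No light piece with region $R$ weighs more than $u_i$. By (5), for every $\tau$,

$$\operatorname{mass}\{\text{light pieces in }R\text{ of weight}\ge\tau\}\ \le\ \#\{\text{light boxes in }R\text{ of capacity}\ge\tau\}.\tag{6}$$

The left side counts the light pieces of all scenarios, selected or not. We sort these pieces by non-increasing weight and the boxes by non-increasing capacity. We then fill the boxes in order with one unit of mass each, dividing the mass of a piece when necessary. By (6), all mass is assigned, and no box receives a piece that exceeds its capacity. Any remaining probability in a box goes to the empty pattern.

We define the capacity of a new cell as the total capacity of its light boxes. To define its distribution, we lay out the distribution of each of these boxes on $[0,1]$, draw one common uniform point, and take the union of the resulting pieces. The boxes are disjoint and avoid all occupied positions, so the union is a pattern of the required kind. This is where we use that patterns may repeat items.

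It remains to verify the four conditions.

- **(P1).** In an old cell, the newly fixed weight and the new capacities sum to at most the weight of the selected pattern. That weight is at most the old capacity. For new knapsacks, the condition follows from Proposition 8.
- **(P2).** Each light occurrence belongs to exactly one light piece, and the mass of each light piece has been preserved. An item with $y_j=1$ has no rejection option. The profit inequality follows from $\gamma\bar x\ge\gamma x$.
- **(P3).** Each new cell has capacity at most $U\le V_{d+1}$, by Propositions 5 and 8. It inherits at most $3M/4$ occupied positions and receives at most $M/4$ heavy items.
- **(P4).** All remaining free items are light.

Finally, the random choices in Propositions 5 and 6 succeed with probability at least $1/2$, and success can be checked. All other operations use linear programming and sorting on polynomially many objects. Passing to a basic solution at each level keeps the number of scenarios and their encoding length polynomial. □

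The proof uses the cardinality constraints only through the relation "position $p$ accepts item $j$". Theorem 3 therefore holds for any transversal matroid given by at most $n$ positions, provided that every item is accepted by some position.

## 5 Strength of the Relaxation Defined by $PS_r^+$

In this section, we apply Theorem 3 to two models. The first consequence extends the polylogarithmic guarantee of Karmarkar and Karp to any number of disjoint cardinality constraints.

**Corollary 9.** *For nonnegative weights and disjoint cardinality constraints,*

$$\max_{g\in\mathcal G}\sum_{j\in N}g(A_j)\ \le\ z_f\ \le\ \mathrm{OPT}\ \le\ \max_{g\in\mathcal G}\sum_{j\in N}g(A_j)+O(\log^{14}n).$$

*Furthermore, a packing of all items into $\mathrm{OPT}+O(\log^{14}n)$ knapsacks can be found in expected polynomial time.*

*Proof.* Let $x$ be feasible for (2) with value $z$. By deleting occurrences from patterns, and dividing the mass of a pattern when necessary, we make all covering constraints tight. Let $m=\lceil z\rceil$. If $m>n$, we pack each item separately. Otherwise, we give each of $m$ knapsacks the distribution $x/m$, completed by the empty pattern. Theorem 3 packs all items into $m+O(\log^{14}n)$ knapsacks. Taking $z=z^*$ and using Proposition 1 gives the inequalities.

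For the algorithm, we use two known results. A covering linear program with $n$ rows can be solved within a factor $1+\epsilon$ in time polynomial in the input and $1/\epsilon$, provided that its pricing problem has a fully polynomial approximation scheme [13]. The pricing problem of (2) chooses at most one item for each position. It is a multiple-choice knapsack problem, which has such a scheme [16]. With $\epsilon=1/n$, we obtain $z\le z^*+1$. □

The second consequence concerns the profit bound obtained by imposing all valid inequalities of $PS_r^+$ on each of $m$ identical knapsacks.

**Corollary 10.** *Let $m\le n$ and $c\ge0$. Define*

$$Z=\max\Big\{\sum_{k=1}^m cy^k:\ y^k\in PS_r^+(1)\ \ \forall k,\ \ \sum_{k=1}^my^k\le\mathbf 1\Big\}.$$

*Some packing into $m$ knapsacks has profit at least $\big(1-O(\log^{14}n)/m\big)Z$.*

*Proof.* Apply Theorem 3 and keep the $m$ most profitable knapsacks. □

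## 6 Overlapping Cardinality Constraints

In this section, we show that disjointness cannot be dropped. We allow two partitions of the items and require each knapsack to contain at most one item from each part of either partition. As before, OPT and $z_f$ denote the least integral and fractional numbers of feasible sets that cover all items.

**Theorem 11.** *Assume that every item belongs to two cardinality constraints as described above.*

*(i) There are instances with arbitrarily large $n$ and $\mathrm{OPT}-z_f\ge n^{1/3}\,2^{-O(\sqrt{\log n})}$.*

*(ii) For every fixed $\epsilon\in(0,1/3)$, it is NP-hard to distinguish $\mathrm{OPT}\le m$ from $\mathrm{OPT}>m+n^{1/3-\epsilon}$.*

The proof takes many copies of the reduction from 3-dimensional matching to 4-partition in [11]. Each copy has two indices. The weights enforce one index, and the cardinality constraints enforce the other.

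### 6.1 Construction

Let $E\subseteq\{1,\dots,q\}^3$ be an instance of 3-dimensional matching. We regard the three coordinates as separate ground sets, and we assume that each element $v$ lies in $\deg(v)\ge1$ triples.

For an integer $H$, the construction of Behrend [3] gives, in time polynomial in $H$, a set $T\subseteq\{1,\dots,H\}$ with $|T|\ge H2^{-O(\sqrt{\log H})}$ and the property

$$s_1+s_2+s_3=3s_0,\quad s_0,\dots,s_3\in T\quad\Longrightarrow\quad s_0=s_1=s_2=s_3.\tag{7}$$

One takes integers whose digits in base $3u$ are smaller than $u$ and have a common sum of squares. No carries occur in (7), and the conclusion follows from strict convexity of the Euclidean ball.

For each pair $(i,s)\in\{1,\dots,H\}\times T$, we create a *copy* consisting of the following *main items*. Each has a role in $\{0,1,2,3\}$ and a vector in $\mathbb Z^5$.

- Each triple $(v_1,v_2,v_3)\in E$ gives an item of role 0 with vector $(-v_1,-v_2,-v_3,0,-3s)$.
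- Each element $v$ of ground set $\rho\in\{1,2,3\}$ gives $\deg(v)$ items of role $\rho$, exactly one of which is *flagged*. Their vectors have $v$ in coordinate $\rho$ and $s$ in coordinate 5. Coordinate 4 equals $1$, $1$ and $-2$ for flagged items of roles 1, 2 and 3, respectively. All other coordinates are zero.

Let $\Gamma=4q+1$ and $\Lambda=4\Gamma^4H$. An item with vector $w$ has *label* $\sum_{k=1}^5\Gamma^{k-1}w_k$, whose absolute value is at most $\Lambda$. Its weight is $10\Lambda$ plus its label. The knapsack capacity is $b=40\Lambda$; we leave the data unscaled.

Let $m=H|T||E|$. For each $i$ and each role $\rho$, there are $m/H$ main items. We add $m-m/H$ *fillers* of weight zero with the same index and role.

The parts of the two partitions are denoted $X_{i,\rho}$ and $Y_{i,\rho}$, with roles taken modulo 4. A main item of index $i$ and role $\rho$ belongs to $X_{i,\rho}$ and $Y_{i,\rho}$. A filler belongs to $X_{i,\rho}$ and $Y_{i,\rho+1}$.

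Each of the $8H$ parts has exactly $m$ items. The vectors in each copy sum to zero, so the total weight is $mb$. The number of items is

$$n=4Hm\le4|E|H^3.\tag{8}$$

### 6.2 Bounding the Optimum

**Proposition 12.** *If $E$ has a fractional perfect matching, then $z_f\le m$. If $E$ has a perfect matching, then $\mathrm{OPT}\le m$. If $E$ has no perfect matching, then*

$$\mathrm{OPT}\ge m+\frac{|T|}{672\,\Gamma^4}.$$

*Proof.* Let $f$ be a fractional perfect matching. In each copy, we combine the item of a triple $e$ with the three flagged items of its elements, with mass $f_e$. We combine it with three unflagged items of its elements with mass $1-f_e$. The unflagged items of $v$ receive total mass $\deg(v)-1$, which we spread evenly among them.

Each resulting set has weight $b$. If its index is $i$, we add one filler of every role for every index other than $i$, again spreading the mass evenly. This covers all items with total mass $m$. When $f$ is integral, the unflagged items and fillers can be distributed integrally.

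Now assume that $E$ has no perfect matching, and consider a packing of all items into $m+\delta$ knapsacks. Call a knapsack *perfect* if it has weight $b$ and meets all $8H$ parts. The total unused capacity is $\delta b$, and weights are integers. Each part is missed by exactly $\delta$ knapsacks. Hence at most $\delta(b+8H)$ knapsacks are imperfect.

Main items have weights between $9\Lambda$ and $11\Lambda$. Every knapsack thus contains at most four of them, and a perfect knapsack contains exactly four.

Consider a perfect knapsack and an index $i$. Comparing $X_{i,\rho}$ with $Y_{i,\rho}$ shows that it contains a filler of role $\rho$ exactly when it contains a filler of role $\rho-1$. For this index, it therefore contains either four fillers or four main items, one of each role. It follows that its main items share one index and have distinct roles.

Their labels sum to zero. In the sum of their vectors, the first four coordinates are smaller than $\Gamma$ in absolute value, so all five coordinates vanish. By (7), the four items belong to one copy. They represent a triple of $E$ and its three elements, and the three element items are either all flagged or all unflagged.

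If all main items of some copy lay in perfect knapsacks, its flagged items would define a perfect matching of $E$. Each of the $H|T|$ copies therefore has an item in an imperfect knapsack. We conclude that

$$\frac{H|T|}{4}\le\delta(b+8H)\le168\,\Gamma^4H\delta.\qquad\square$$

*Proof of Theorem 11.* For (i), take $E=\{(1,1,2),(1,2,1),(2,1,1),(2,2,2)\}$. Assigning $1/2$ to every triple gives a fractional perfect matching. There is no perfect matching, because any two triples intersect. Letting $H$ grow, we obtain (i) from Proposition 12 and (8).

For (ii), we start from an arbitrary instance of 3-dimensional matching, which is NP-complete [11]. We take $H=(\Gamma|E|)^C$, where the integer $C$ depends only on $\epsilon$. The construction then takes polynomial time. If $C$ is large enough, (8) gives

$$\frac{|T|}{672\,\Gamma^4}\ \ge\ H^{1-\epsilon}\ >\ n^{1/3-\epsilon}.$$

The result follows from Proposition 12. □

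## 7 Conclusion

In this paper, we measured how well the polytope $PS_r^+$ describes problems with several knapsacks. For nonnegative weights and any number of disjoint cardinality constraints, the resulting relaxation is accurate up to $O(\log^{14}n)$ knapsacks. For bin packing, a single multidimensional superadditive function certifies a lower bound of this accuracy. With a second family of disjoint constraints, the gap can be polynomial in $n$.

Three questions remain. The first is whether the error can be reduced to a power of $\log\mathrm{OPT}$, or even to $O(\log\mathrm{OPT})$. The second is whether Theorem 3 extends from transversal matroids to all matroids. The third concerns the certificate in Corollary 9, which is obtained from a dual solution of (2). It would be useful to know how much of its strength is captured by closed-form functions such as those of [18].
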